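# Bounded Turning Characterizes the Kushner–Clark Rate Criterion for Nonexpansive Stochastic Approximation in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the algorithm $x_{n+1}=x_n-a_nf(x_n)+a_ne_n$ in a finite-dimensional normed space, where $a_n\to0$, $\sum a_n=\infty$, $I-f$ is nonexpansive, and $f$ has a zero. The zeros may be degenerate and nonisolated, but either the zero set or the iterate sequence is assumed bounded. For nondegenerate affine $f$, Chong, Wang, and Kulkarni showed that the error is $o(\rho_n)$, for suitable rates $\{\rho_n\}$, exactly when $\{e_n/\rho_n\}$ satisfies the Kushner–Clark condition. We determine all $f$ in our class for which this criterion remains true, with the error measured by the residual together with the movement of the iterates per unit of ODE time. We admit every decreasing rate that satisfies a doubling condition and is attained by the noise-free ODE uniformly on bounded sets. The criterion holds for all these rates if and only if the orbits of the ODE have bounded turning on bounded sets, that is, do not nearly close up. The same condition is equivalent to a linear bound on the asymptotic residual in terms of the noise level. We verify it for compositions of proximal maps and for all nonexpansive maps in polyhedral norms, and give a strictly monotone planar map for which the criterion fails at every rate.**

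***Index Terms*—Bounded turning, convergence rate, maximal inequality, necessary and sufficient conditions, nonexpansive maps, stochastic approximation.**

## I. Introduction

Let $X$ be a real normed space of finite dimension $d$, let $T\colon X\to X$ be nonexpansive (1-Lipschitz), and put $f=I-T$. We seek a zero of $f$ by the stochastic approximation algorithm

$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n \tag{1}$$

with step sizes $a_n$ and noise $e_n$. After rescaling, (1) includes stochastic gradient descent on a smooth convex function. It is also the form taken by value iteration with noisy evaluations. We treat $\{e_n\}$ as an individual sequence, so it may depend on the iterates in any way. We write $t_n=\sum_{k<n}a_k$, and $\Phi_t$ for the flow of the ODE $\dot x=-f(x)$.

Chong, Wang, and Kulkarni [8] identified the noise sequences compatible with a prespecified rate $\rho_n\downarrow0$ when $f(x)=Ax-b$ and the spectrum of $A$ lies in the open right half-plane. Under assumptions relating $\{\rho_n\}$ to $\{a_n\}$ and $A$, they proved that $x_n-x^*=o(\rho_n)$ if and only if $\{e_n/\rho_n\}$ satisfies the condition of Kushner and Clark [13]. The noise condition does not involve $f$. They asked whether it extends to nonlinear $f$ and proposed an approach by linearization. Linearization cannot decide the question at degenerate or nonisolated zeros.

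We answer the question for nonexpansive $T$. Since there need not be a distinguished zero, we measure the error by

$$E_n=\|f(x_n)\|+\max\{\|x_p-x_n\|:t_n\le t_p\le t_n+1\}. \tag{2}$$

The second term records motion along the zero set, which the residual cannot detect. If $x^*$ is a zero and $\|f(x)\|\ge c\|x-x^*\|$ for some $c>0$, then $E_n=o(\rho_n)$ is equivalent to $x_n-x^*=o(\rho_n)$.

The answer depends on the shape of the noise-free orbits. We say that $f$ has *bounded turning* if for each bounded set $U$ there is $B\ge1$ such that

$$\|\Phi_sx-\Phi_tx\|\le B\|x-\Phi_tx\|\qquad(x\in U,\ 0\le s\le t). \tag{3}$$

The name is borrowed from metric geometry [18].

Our main result (Theorem 2) has two parts. Suppose first that $f$ has bounded turning and that its zero set or the iterate sequence is bounded. Then $E_n=o(\rho_n)$ if and only if $\{e_n/\rho_n\}$ satisfies the Kushner–Clark condition. This holds for every doubling rate that the ODE attains uniformly on bounded sets, and these always include the rates of order $t_n^{-\gamma}$, $0<\gamma\le1$. If instead $f$ does not have bounded turning, the criterion fails for some arbitrarily slow rates.

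Earlier deterministic rate results for nonlinear $f$ give sufficient conditions, using a stable Jacobian [7] or a Łojasiewicz inequality [16]. For general nonexpansive maps, Cominetti, Soto, and Vaisman [9] bound the noise-free residual by $O(t_n^{-1/2})$. Bravo, Cominetti, and Pavez-Signé [5] and Bravo and Cominetti [4] add noise. Their bounds convolve the error magnitudes with a nonintegrable kernel of order $t^{-1/2}$, and so do not preserve the rate of the noise. Tamizholi, Chandak, and Singh [17] obtain nearly optimal mean-square bounds for martingale noise in Euclidean norms. None of these works characterizes the noise sequences, or the maps, for which a given rate is preserved.

Our main tool is a pointwise maximal inequality (Theorem 1). Its classical relatives are the maximal regularity theorems of de Simon for analytic semigroups [11] and of Brézis for convex gradient flows [6]. Those are integral estimates in Hilbert space. Ours needs neither linearity, a potential, nor an inner product, but it does need finite dimension.

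## II. Preliminaries: A Maximal Inequality

The following assumptions hold throughout.

A1) $0<a_n\le1/2$, $a_n\to0$, and $\sum_na_n=\infty$.

B1) $f=I-T$ with $T$ nonexpansive, and $S=f^{-1}(0)$ is nonempty.

The bound $a_n\le1/2$ can always be arranged by discarding finitely many steps.

### A. Noise Conditions

Define the averaged noise and the maximal window sum by

$$\bar e_1=0,\qquad \bar e_{n+1}=(1-a_n)\bar e_n+a_ne_n, \tag{4}$$

$$\Delta_n=\max\Big\{\Big\|\sum_{k=n}^{p-1}a_ke_k\Big\|:t_n\le t_p\le t_n+1\Big\}. \tag{5}$$

*Definition 1:* The sequence $\{e_n\}$ is *small* if $\Delta_n\to0$.

This is the Kushner–Clark condition. By [19], [20], it is equivalent to each of the other four noise conditions used in [8].

### B. Properties of the Flow

The map $f$ is 2-Lipschitz, and $I-hf$ is nonexpansive for $0\le h\le1$. Let $z$ and $\tilde z$ be absolutely continuous, with $\dot z=-f(z)+r$ and $\dot{\tilde z}=-f(\tilde z)+\tilde r$. The derivative of $\|z-\tilde z\|$ is then at most $\|r-\tilde r\|$ almost everywhere, so

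$$\|z(t)-\tilde z(t)\|\le\|z(0)-\tilde z(0)\|+\int_0^t\|r-\tilde r\|. \tag{6}$$

In particular, $\Phi_t$ is nonexpansive and balls centered in $S$ are invariant. The quantities $\|\Phi_{t+h}x-\Phi_tx\|$, $\|f(\Phi_tx)\|$, and $\operatorname{dist}(\Phi_tx,S)$ are nonincreasing in $t$.

Let $\xi_{n+1}=\xi_n-a_nf(\xi_n)$ be the noise-free iterates started from $\xi_m=p$. Their residuals do not increase, because

$$\|f(\xi_{n+1})\|\le\|\xi_{n+1}-T\xi_n\|+\|\xi_n-\xi_{n+1}\|=\|f(\xi_n)\|.$$

Applying (6) to their linear interpolation gives

$$\|\xi_n-\Phi_{t_n-t_m}p\|\le2(t_n-t_m)\|f(p)\|\sup_{k\ge m}a_k. \tag{7}$$

We also use the bound of [9] (see [4, Th. 2.1]), valid for any step sizes in $(0,1)$:

$$\|f(\xi_n)\|\le2\operatorname{dist}(p,S)\Big(\pi\sum_{k=m}^{n-1}a_k(1-a_k)\Big)^{-1/2}.$$

Letting the step sizes tend to zero, we obtain, for every bounded $U$,

$$\beta_U(t):=\sup_{x\in U}\|f(\Phi_tx)\|=O(t^{-1/2}). \tag{8}$$

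### C. Maximal Inequality

*Theorem 1:* Suppose (3) holds on a set $U$ with constant $B$. Let $z\colon[0,\tau]\to U$ solve $\dot z=-f(z)+r$, where $r$ is integrable. Then

$$\|f(z(\tau))\|\le C\left(\frac{\|z(\tau)-z(0)\|}{\tau}+\sup_{0<u\le\tau}\frac1u\int_{\tau-u}^{\tau}\|r\|\right), \tag{9}$$

where $C=6^M$ and $M$ is the least integer greater than $9^d(1+\log_{6/5}(2B))$.

The proof looks backward from $z(\tau)$ and marks the first times at which the mean velocity falls to successive levels. Bounded turning allows only a few marked points in each direction, and a finite-dimensional space has only a few separated directions. The choice of times is a rising-sun argument, related to the one Karlsson [12] uses for nonexpansive maps.

*Proof:* We may assume that the expression in parentheses is finite. Let $\theta$ be any larger number, and set

$$Z(u)=z(\tau-u)-z(\tau),\qquad R(u)=\int_{\tau-u}^{\tau}\|r\|,\qquad N(u)=\|Z(u)\|+R(u).$$

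Then $R(u)\le\theta u$ and $N(\tau)\le\theta\tau$. Put $K_j=6^{M+1-j}\theta$ for $1\le j\le M$. It suffices to derive a contradiction from $\|f(z(\tau))\|>K_1$.

Since $N(u)\ge\|\int_{\tau-u}^{\tau}f(z)\|$, we have $N(u)>K_1u$ for small $u>0$. Hence there is a least $u_j>0$ with $N(u_j)=K_ju_j$. We have $u_1<\dots<u_M<\tau$, and $N(u)\ge K_ju$ on $[0,u_j]$. Write $Z_j=Z(u_j)$. Since $\theta\le K_j/6$,

$$\|Z_j\|\ge\tfrac56K_ju_j>0,\qquad R(u_j)\le\tfrac15\|Z_j\|. \tag{10}$$

Fix $i<j$. Apply (6) to $z(\tau-u_j+\cdot)$ and $z(\tau-u_i+\cdot)$ on $[0,u_i]$. This gives

$$\|Z(u_j-u_i)\|\le\|Z_j-Z_i\|+R(u_j)-R(u_j-u_i)+R(u_i).$$

On the other hand,

$$N(u_j-u_i)\ge K_j(u_j-u_i)=\|Z_j\|+R(u_j)-K_ju_i.$$

Together these give $\|Z_j-Z_i\|\ge\|Z_j\|-(K_j+\theta)u_i$. As $K_j+\theta\le\frac7{36}K_i$, it follows from (10) that

$$\|Z_j-Z_i\|\ge\|Z_j\|-\tfrac14\|Z_i\|. \tag{11}$$

Next, the noise-free orbit started from $z(\tau-u_j)$ stays within $R(u_j)$ of $z$ on $[\tau-u_j,\tau]$. Applying (3) to this orbit, and then (10), we get

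$$\|Z_i\|\le B\big(\|Z_j\|+R(u_j)\big)+2R(u_j)\le2B\|Z_j\|. \tag{12}$$

By comparison of volumes, a $1/4$-separated subset of the unit sphere has at most $9^d$ points. The sphere can therefore be partitioned into at most $9^d$ cells of diameter at most $1/2$. If $i<j$ and the directions of $Z_i$ and $Z_j$ lie in one cell, then

$$\|Z_j-Z_i\|\le\big|\|Z_j\|-\|Z_i\|\big|+\tfrac12\min\{\|Z_i\|,\|Z_j\|\}.$$

When $\|Z_i\|\le\|Z_j\|$, this contradicts (11). Otherwise it combines with (11) to give $\|Z_i\|\ge\frac65\|Z_j\|$. By (12), each cell therefore receives at most $1+\log_{6/5}(2B)$ indices. This contradicts the choice of $M$. ■

*Remark:* Finite dimension is needed, as the linear theory suggests [2]. Let $\{v_j\}_{j\ge1}$ be an orthonormal basis of $\ell^2$, and let $f$ be linear with $f(v_j)=2^{-j}v_j$. Then (3) holds with $B=1$. Take $z(0)=0$ and $\tau=2^k$. Put $r(t)=v_j$ when $2^{j-1}\le\tau-t<2^j$, $1\le j\le k$, and $r(t)=0$ otherwise. The expression in parentheses in (9) is at most 2, whereas $\|f(z(\tau))\|=(e^{-1/2}-e^{-1})\sqrt k$.

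## III. Convergence Rates

Let $\{\rho_n\}$ be positive and nonincreasing, with limit zero. We call it *admissible* if it satisfies the following two conditions.

G1) There is $\kappa$ such that $\rho_m\le\kappa\rho_n$ whenever $t_m\ge t_n/4$.

G2) For every bounded $U$, $\beta_U(t_n)=o(\rho_n)$.

Condition G1) is a doubling condition in ODE time. Condition G2) asks that the noise-free flow attain the rate. It takes the place of the spectral assumption in [8].

*Theorem 2:* Assume A1) and B1).

1) Suppose $f$ has bounded turning, $\{\rho_n\}$ is admissible, and either $S$ or $\{x_n\}$ is bounded. Then $E_n=o(\rho_n)$ if and only if $\{e_n/\rho_n\}$ is small.

2) Suppose $f$ does not have bounded turning. Let $x_1\in X$ and a positive sequence $\sigma_n\to0$ be given. Then there are an admissible rate with $\sigma_n=o(\rho_n)$ and a noise sequence $e_n=o(\rho_n)$ such that $\{x_n\}$ is bounded and
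$$\limsup_{n\to\infty}\|f(x_n)\|/\rho_n=\infty.$$

For part 1), we subtract the averaged noise and apply Theorem 1 on a window whose length is proportional to $t_n$. For part 2), we use weak noise to close up an almost closed orbit, so that the iterates keep circulating at a speed far above the noise level.

The subtraction is taken from [4]. With $z_n=x_n-\bar e_n$ and $r_n=Tx_n-Tz_n$, equations (1) and (4) give

$$z_{n+1}=z_n-a_nf(z_n)+a_nr_n,\qquad\|r_n\|\le\|\bar e_n\|. \tag{13}$$

Let $z(t)$ be the linear interpolation with $z(t_n)=z_n$. It solves $\dot z=-f(z)+r$, where $r(t)=r_k+f(z(t))-f(z_k)$ on $(t_k,t_{k+1})$. On this interval,

$$\|r(t)\|\le2\|\bar e_k\|+2a_k\|f(z_k)\|. \tag{14}$$

We need three lemmas.

*Lemma 1:* Under G1), $\{e_n/\rho_n\}$ is small if and only if $\Delta_n=o(\rho_n)$. In that case $\bar e_n=o(\rho_n)$.

*Proof:* By summation by parts, inserting monotone weights from $[0,w]$ into a sum produces a vector of norm at most $2w$ times the largest norm of a partial sum. The weights $\rho_k$ give one implication. The weights $1/\rho_k$ give the other, since G1) bounds them by $\kappa/\rho_n$ on the window in (5) for large $n$.

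The same estimate, with weights $\prod_{k<j<p}(1-a_j)$, gives

$$\|\bar e_p\|\le e^{-(t_p-t_m)}\|\bar e_m\|+2\Delta_m\qquad(t_m\le t_p\le t_m+1).$$

Working backward from $t_n$, cut $[0,t_n]$ at grid points into blocks of length between $1/2$ and 1, allowing the earliest to be shorter. If the $j$th block from the right begins at $t_{m_j}$, then

$$\|\bar e_n\|\le2\sum_je^{-(j-1)/2}\Delta_{m_j}.$$

By G1), the terms with $t_{m_j}\ge t_n/4$ sum to $o(\rho_n)$. The others have $j>3t_n/4$ and sum to $O(e^{-3t_n/8})$. This is also $o(\rho_n)$, because iterating G1) bounds $\rho_n$ below by a negative power of $t_n$ for large $n$. ■

*Lemma 2:* If $S$ is bounded and $\bar e_n\to0$, then $\{x_n\}$ is bounded.

*Proof:* The set $V=\{x:\operatorname{dist}(x,S)\le2\}$ is compact and invariant. By (8), there is $\tau>0$ such that $\operatorname{dist}(\Phi_tp,S)\le1/2$ for $p\in V$ and $t\ge\tau$.

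Cut time into blocks $[t_m,t_n]$ of length between $\tau$ and $\tau+1$. For each block choose $p\in V$ with $\|z_m-p\|=(\operatorname{dist}(z_m,S)-2)_+$. Start the noise-free iterates from $\xi_m=p$. By (13),

$$\|z_n-\xi_n\|\le\|z_m-p\|+\sum_{k=m}^{n-1}a_k\|\bar e_k\|.$$

With (7), this shows that in all sufficiently late blocks

$$\operatorname{dist}(z_n,S)\le(\operatorname{dist}(z_m,S)-2)_++1.$$

The distances at the block endpoints are therefore bounded. Within a block, the distance increases by at most $\sum a_k\|\bar e_k\|$. Hence $\{z_n\}$ and $\{x_n\}$ are bounded. ■

*Lemma 3:* Suppose no constant satisfies (3) on the bounded set $U$. Let $V\supset U$ be a closed ball centered in $S$. For every $\Lambda>8$ there is $\eta$, with $0<\eta\le2\sup_U\|f\|/\Lambda$, that has the following property. From any state $x_m\in V$ at any time $m$, some noise with $\|e_n\|\le\eta$ keeps the iterates in $V$ and gives

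$$\|f(x_n)\|\ge(\Lambda/4-2)\eta\quad\text{for infinitely many }n.$$

*Proof:* Choose $p\in U$, $0\le s\le\tau$, and $\delta>0$ such that

$$\|\Phi_sp-\Phi_\tau p\|=\Lambda\delta,\qquad\|p-\Phi_\tau p\|<\delta.$$

Put $\eta=2\delta/\tau$. The bound on $\eta$ follows from $\Lambda\delta\le\tau\|f(p)\|$.

Let $n_0=m$, and let $n_{j+1}$ be the first index with $t_{n_{j+1}}-t_{n_j}\ge\tau$. For $n_j\le n\le n_{j+1}$, let $\xi^j_n$ be the noise-free iterates started from $\xi^j_{n_j}=p$. For $n_j\le n<n_{j+1}$, choose $a_ne_n$ to move $x_n-a_nf(x_n)$ straight toward $\xi^j_{n+1}$ by the distance $a_n\eta$, or onto that point if it is nearer. The iterates stay in $V$ by convexity, and

$$\|x_{n+1}-\xi^j_{n+1}\|\le\big(\|x_n-\xi^j_n\|-a_n\eta\big)_+.$$

By (7), $\xi^j_{n_{j+1}}\to\Phi_\tau p$. Thus $\ell_j=\|x_{n_j}-p\|$ satisfies $\ell_{j+1}\le(\ell_j-2\delta)_++\delta$ for large $j$. Eventually $\ell_j\le\delta$, and then $\|x_n-\xi_n^j\|\le\delta$ throughout the block.

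By (7) again, every late block contains an iterate within $2\delta$ of $\Phi_sp$ and one within $2\delta$ of $\Phi_\tau p$. The iterates thus travel at least $(\Lambda-4)\delta$ in time at most $2\tau$. At some step in the block,

$$\|f(x_n)\|+\eta\ge\frac{(\Lambda-4)\delta}{2\tau}=(\Lambda/4-1)\eta.\qquad\blacksquare$$

*Proof of Theorem 2:* We begin with part 1). By (1),

$$x_p-x_n=\sum_{k=n}^{p-1}a_ke_k-\sum_{k=n}^{p-1}a_kf(x_k).$$

The second term of (2) therefore differs from $\Delta_n$ by at most $\sup_{k\ge n}\|f(x_k)\|$. Since $\{\rho_n\}$ is monotone, $E_n=o(\rho_n)$ holds exactly when both $f(x_n)=o(\rho_n)$ and $\Delta_n=o(\rho_n)$. Necessity now follows from Lemma 1.

For sufficiency, suppose $\{e_n/\rho_n\}$ is small. Lemma 1 gives $\Delta_n=o(\rho_n)$ and $\bar e_n=o(\rho_n)$, so it remains to show that $f(z_n)=o(\rho_n)$. By hypothesis or by Lemma 2, $z(t)$ lies in a ball $U$.

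For large $n$, let $l$ be the first index with $t_l\ge t_n/4$. Set

$$\tau=t_n-2t_l\ge t_n/3,\qquad\eta_n=\max_{l\le k<n}\big(2\|\bar e_k\|+2a_k\|f(z_k)\|\big).$$

By (6) and (14), the orbit $\Phi_{t-t_l}z_l$ stays within $t_n\eta_n$ of $z(t)$ on $[t_l,t_n]$. Its speed on $[2t_l,t_n]$ is at most $\beta_U(t_l)$. Hence

$$\|z(t_n)-z(2t_l)\|\le\tau\big(\beta_U(t_l)+6\eta_n\big).$$

Theorem 1 on $[2t_l,t_n]$ gives

$$\|f(z_n)\|\le C\big(\beta_U(t_l)+7\eta_n\big).$$

Put $W_n=\|f(z_n)\|/\rho_n$. By G1), $\rho_k\le\kappa\rho_n$ for $k\ge l$. Using G2), $\bar e_k=o(\rho_k)$, and $a_k\to0$, we obtain

$$W_n\le\epsilon_n\Big(1+\max_{k<n}W_k\Big),\qquad\epsilon_n\to0.$$

Once $\epsilon_n\le1/2$, we have $W_n\le\max\{1,\max_{k<n}W_k\}$. Thus $\{W_n\}$ is bounded, and the same inequality gives $W_n\to0$.

We turn to part 2). Enlarge $\sigma_n$ so that $\sigma_n\ge(1+t_n)^{-1/2}$. Apply Lemma 3 with a ball $V$ containing $x_1$ and a sequence $\Lambda_k\to\infty$, obtaining noise levels $\eta^{(k)}$. The numbers $c_k=\sqrt{\Lambda_k}\,\eta^{(k)}$ tend to zero. Passing to a subsequence, we may assume that they decrease.

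We construct the rate and the noise in stages, starting from $\rho_1=c_1$. In stage $k$, hold $\rho_n=c_k$ and use the noise of Lemma 3 until $\|f(x_n)\|\ge(\Lambda_k/4-2)\eta^{(k)}$. Then use zero noise while lowering $\rho_n$ to $c_{k+1}$ in finitely many drops, each by a factor of at most 2. Number the drops consecutively over all stages. Delay the $j$th drop until both of the following hold:

- $t_n$ exceeds four times its value at the preceding drop;
- the new value of $\rho_n$ is at least $j\sup_{i\ge n}\sigma_i$.

The first requirement gives G1) with $\kappa=2$. The second gives $\sigma_n=o(\rho_n)$, and hence G2) by (8). The iterates stay in $V$. In stage $k$ we have $\|e_n\|/\rho_n\le\Lambda_k^{-1/2}$, while $\|f(x_n)\|/\rho_n$ reaches at least $(\Lambda_k/4-2)\Lambda_k^{-1/2}$, which tends to infinity. ■

*Remark:* In part 1), suppose $\{e_n/\rho_n\}$ is small and $\sum a_n\rho_n<\infty$. By (13), $z_{n+1}-z_n=o(a_n\rho_n)$. Hence $x_n$ converges to some $x^*\in S$, with $x_n-x^*=o(\rho_n+\sum_{k\ge n}a_k\rho_k)$.

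Under bounded turning, G2) is automatic for all rates no faster than $1/t_n$.

*Corollary 1:* If $f$ has bounded turning, then $\beta_U(t)=o(1/t)$ for every bounded $U$. Thus every rate satisfying G1) and $\liminf t_n\rho_n>0$ is admissible.

*Proof:* Each orbit is bounded, so $\Phi_{s_k}x\to x^*$ for some $x^*$ and $s_k\uparrow\infty$. Applying (3) on each $[s_k,s_{k+1}]$ shows that the whole orbit converges to $x^*$, which is therefore a zero. By Dini's theorem, $\operatorname{dist}(\Phi_tx,S)\to0$ uniformly on $U$. Theorem 1 with $r=0$, on an invariant ball containing $U$, gives

$$t\|f(\Phi_{2t}x)\|\le C\|\Phi_{2t}x-\Phi_tx\|\le2C\operatorname{dist}(\Phi_tx,S).\qquad\blacksquare$$

We can now collect five equivalent conditions on $f$.

*Theorem 3:* Under A1) and B1), the following are equivalent. In C2)–C4), the assertion is that a constant $C$ exists for each bounded set $U$.

C1) The map $f$ has bounded turning.

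C2) $\|f(\Phi_tx)\|\le C\|x-\Phi_tx\|/t$ for all $x\in U$ and $t>0$.

C3) Inequality (9) holds for all solutions of $\dot z=-f(z)+r$ in $U$.

C4) Every run of (1) that stays in $U$ satisfies $\limsup\|f(x_n)\|\le C\limsup\|\bar e_n\|$.

C5) For every admissible rate and every bounded run of (1), $E_n=o(\rho_n)$ if and only if $\{e_n/\rho_n\}$ is small.

*Proof:* Theorem 2 gives the equivalence of C1) and C5). Theorem 1 shows that C1) implies C3). Taking $r=0$ on an invariant ball shows that C3) implies C2).

Assume C2). For $x\in U$ and $0\le s\le t$,

$$\|\Phi_sx-\Phi_tx\|\le\|\Phi_sx-\Phi_{s+t}x\|+s\|f(\Phi_tx)\|\le(1+C)\|x-\Phi_tx\|,$$

which is C1).

Assume C1), and let $\eta=\limsup\|\bar e_n\|$ for a run in $U$. If $\eta\ge1$, the bound in C4) holds with $C=1+\sup_U\|f\|$. Otherwise $z(t)$ eventually lies in a ball depending only on $U$. Theorem 1 on $[t_n/2,t_n]$ and (14) give $\limsup\|f(z_n)\|\le2C\eta$. Hence $\limsup\|f(x_n)\|\le(2C+2)\eta$, which proves C4).

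Finally, if C1) fails, Lemma 3 with $m=1$ and $\Lambda\to\infty$ shows that C4) fails on $V$. ■

## IV. Examples

If $T$ is a contraction with factor $1-c$, then $\|\Phi_tx-x^*\|\le e^{-ct}\|x-x^*\|$, which gives C2) with $C=2/c$. This covers $f(x)=Ax-b$ when all eigenvalues of $A$ have positive real part, after rescaling $f$ and choosing a suitable norm. The classes in Sections IV-A and IV-B allow degenerate zeros.

### A. Gradients and Compositions of Proximal Maps

Let $X$ be Euclidean. Gradient orbits of convex functions are self-contracted [10], which gives (3) with $B=1$. More generally, $f$ is called *angle-bounded* (see [3]) if for some $\sigma\ge0$ and all $x,y,z$,

$$\langle f(x)-f(z),z-y\rangle\le\sigma\langle f(x)-f(y),x-y\rangle. \tag{15}$$

*Proposition 1:* Let $X$ be Euclidean.

1) Inequality (15) implies (3) on all of $X$, with $B=16(\sigma+1)$.

2) Let $T=T_m\cdots T_1$, where $T_i=I-\nabla\phi_i$ and each $\phi_i$ is convex with 1-Lipschitz gradient. Then $f=I-T$ satisfies (15) with $\sigma=m^2+1$.

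Every proximal map has the form of $T_i$, with $\phi_i$ a Moreau envelope. Thus $T$ may be a proximal gradient map, or a cycle of projections onto closed convex sets. For the linear counterpart of the latter, see [1].

*Proof:* For 1), let $y$ be an orbit on $[0,\tau]$. Write $L$ for its diameter, $\delta=\|y(\tau)-y(0)\|$, and $g=f(y)=-\dot y$. For each $u$,

$$\int_0^\tau\langle g(t),y(t)-y(u)\rangle\,dt=\tfrac12\big(\|y(0)-y(u)\|^2-\|y(\tau)-y(u)\|^2\big)\le\delta L.$$

By symmetry, the integral of $G(t,u)=\langle g(t)-g(u),y(t)-y(u)\rangle$ over $[0,\tau]^2$ is at most $2\tau\delta L$. Fix $u$ with $\int_0^\tau G(t,u)\,dt\le2\delta L$, and put $h(v)=\|y(v)-y(u)\|^2$. By (15),

$$\langle g(t),y(v)-y(u)\rangle+\tfrac12h'(v)\le\sigma G(t,u).$$

Integrating in $t$ and using $\|\int_0^\tau g\|=\delta$ gives $h'\le(4\sigma+2)\delta L/\tau$. Also $h(u)=0$ and $h(0)\le h(\tau)+2\delta L$. Following $h$ from $u$ to $\tau$, and then from 0 to $u$, we find $h\le4(\sigma+1)\delta L$. Since $L^2\le4\max h$, we get $L\le16(\sigma+1)\delta$.

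For 2), let $x^i=T_{i-1}\cdots T_1x$, with $x^1=x$, and define $y^i,z^i$ likewise. Then $f(x)=\sum_i\nabla\phi_i(x^i)$. Put

$$p_i=\nabla\phi_i(x^i)-\nabla\phi_i(z^i),\qquad q_i=\nabla\phi_i(z^i)-\nabla\phi_i(y^i),$$

and let $c_i=p_i+q_i$ and $G_i=\langle c_i,x^i-y^i\rangle$. Sum the standard inequality

$$\phi_i(v)\ge\phi_i(w)+\langle\nabla\phi_i(w),v-w\rangle+\tfrac12\|\nabla\phi_i(v)-\nabla\phi_i(w)\|^2$$

around cycles of length two and three. This gives $G_i\ge\|c_i\|^2$ and

$$\langle p_i,z^i-y^i\rangle\le G_i-\tfrac12\big(\|p_i\|^2+\|q_i\|^2+\|c_i\|^2\big).$$

Any vectors $v_i$ satisfy $\sum_{j<i}\langle v_i,v_j\rangle\ge-\frac12\sum_i\|v_i\|^2$. With $\Gamma_i=\sum_{j<i}c_j$, we have $x-y=x^i-y^i+\Gamma_i$, and therefore

$$\langle f(x)-f(y),x-y\rangle=\sum_iG_i+\sum_{j<i}\langle c_i,c_j\rangle\ge\tfrac12\sum_iG_i.$$

Similarly, substituting $q_j=c_j-p_j$,

$$\begin{aligned}\sum_{j<i}\langle p_i,q_j\rangle&\le\sum_i\langle c_i-q_i,\Gamma_i\rangle+\tfrac12\sum_i\|p_i\|^2\\&\le\tfrac12\sum_i\big(\|p_i\|^2+\|q_i\|^2+\|c_i\|^2\big)+\sum_i\|\Gamma_i\|^2.\end{aligned}$$

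Consequently,

$$\begin{aligned}\langle f(x)-f(z),z-y\rangle&=\sum_i\langle p_i,z^i-y^i\rangle+\sum_{j<i}\langle p_i,q_j\rangle\\&\le\sum_iG_i+\sum_i\|\Gamma_i\|^2\le\Big(1+\frac{m(m-1)}2\Big)\sum_iG_i.\end{aligned}$$

This proves (15), since $2+m(m-1)\le m^2+1$. ■

### B. Polyhedral Norms

*Proposition 2:* If the unit ball of $X$ is a polytope, then (3) holds on all of $X$ for every nonexpansive $T$, with $B$ depending only on the norm.

This includes the maximum norm, and the span norm on $\mathbb R^d$ modulo constants, in which dynamic programming operators are nonexpansive.

*Proof:* We use the following periodicity theorem (see [14], [15]). For a polyhedral norm there is an integer $Q\ge1$ such that $\Psi^{jQ}x$ converges as $j\to\infty$ whenever $\Psi$ is nonexpansive and the orbit of $x$ is bounded.

Suppose no $B$ exists. Then there are flows $\Phi^k$ and orbits $y_k$, with diameters $L_k>0$ on intervals $[0,\tau_k]$, such that $\|y_k(\tau_k)-y_k(0)\|/L_k\to0$. Since displacements do not increase along an orbit, $L_k=\|y_k(\ell_k)-y_k(0)\|$ for some $0<\ell_k\le\tau_k$. Translate and rescale space and time so that $y_k(0)=0$ and $L_k=\ell_k=1\le\tau_k$. The flows remain nonexpansive, and $\delta_k=\|y_k(\tau_k)\|\to0$.

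We have $\|y_k(t+\tau_k)-y_k(t)\|\le\delta_k$ for all $t\ge0$. It follows that $\|y_k(t)\|\le1+t\delta_k$ and, for integers $j\ge0$,

$$\|y_k(j+1)-y_k(j)\|\ge\|y_k(j\tau_k+1)-y_k(j\tau_k)\|\ge1-2j\delta_k.$$

By the Arzelà–Ascoli theorem, a subsequence of $\Phi^k_{1/Q}$ converges locally uniformly to a nonexpansive map $\Psi$. The orbit of 0 under $\Psi$ is bounded, but $\|\Psi^{(j+1)Q}0-\Psi^{jQ}0\|\ge1$ for all $j$. This contradicts the periodicity theorem. ■

### C. A Map for Which Every Rate Fails

Fast convergence without noise does not substitute for bounded turning.

*Proposition 3:* On the Euclidean plane there is a strictly monotone $f$ satisfying B1) such that $\beta_U(t)$ decays faster than every power of $t$ for each bounded $U$, and the following holds. For every $\rho_n\downarrow0$, some initial point and some noise $e_n=o(\rho_n)$ give $\|f(x_n)\|/\rho_n\to\infty$.

*Proof:* Let $J$ be rotation by a right angle, and let $\omega(s)=1/\max\{10,\log(1/s)\}$. Put $f(0)=0$ and

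$$f(x)=\omega(\|x\|)Jx+2\omega(\|x\|)^2x.$$

Write $\nu=s\omega'(s)\in[0,\omega^2]$. Off the origin and one circle, the Jacobian in the polar frame is

$$H=\begin{pmatrix}2\omega^2+4\omega\nu&-\omega\\ \omega+\nu&2\omega^2\end{pmatrix}.$$

Here $H+H^{\mathsf T}\succeq3\omega^2I$ and $\|H\|\le\omega+3\omega^2+4\omega^3\le\frac32\omega$. Thus $\|I-H\|\le1$, so $I-f$ is nonexpansive, and $f$ is strictly monotone. Near the origin, the radius $s(t)$ of an orbit satisfies $\frac{d}{dt}\log^3(1/s)=6$. This gives the stated decay.

Define $s_n\downarrow0$ by $\omega(s_n)^{3/2}s_n=\rho_n$, and take $\|x_1\|=s_1$. At each step, use the least outward radial noise that ensures $\|x_{n+1}\|\ge s_{n+1}$. Since $s-2a_n\omega(s)^2s$ increases with $s$,

$$\|x_n-a_nf(x_n)\|\ge s_n-2a_n\omega(s_n)^2s_n.$$

Hence $\|e_n\|\le2\omega(s_n)^{1/2}\rho_n$, while $\|f(x_n)\|\ge\omega(s_n)s_n=\omega(s_n)^{-1/2}\rho_n$. ■

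### D. Random Noise

*Proposition 4:* Suppose $f$ has bounded turning and $S$ is bounded. Let $a_n=an^{-\alpha}$ with $0<a\le1/2$ and $0<\alpha<1$, and let $\{e_n\}$ be a uniformly bounded martingale difference sequence. Then, for every $b>1/2$,

$$E_n=o\big(n^{-\alpha/2}(\log n)^b+n^{\alpha-1}\big)\quad\text{a.s.}$$

*Proof:* On the window in (5), $\sum a_k^2\le a_n$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, and the Borel–Cantelli lemma give $\Delta_n=O(\sqrt{a_n\log n})$ a.s. Since $t_n$ is of order $n^{1-\alpha}$, the stated rate is admissible by Corollary 1, after finitely many terms are changed. Apply Lemma 1 and Theorem 2. ■

For $\alpha\le2/3$, the residual thus has the exponent $\alpha/2$ that was conjectured in [8] for the nondegenerate affine case. The choice $\alpha=2/3$ gives the exponent $1/3$. The moment bounds for all nonexpansive maps have exponent $1/6$ in general norms [4] and $1/4$ in Euclidean norms [17]. Those bounds are nonasymptotic and allow unbounded noise, whereas ours is asymptotic and requires bounded turning.

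## V. Final Remarks

For nonexpansive maps in finite dimensions, the validity of the Kushner–Clark rate criterion at all admissible rates is decided by the noise-free orbits alone. Nondegeneracy and uniqueness of the zero are unnecessary. The only obstruction is a bounded family of orbits that come arbitrarily close, relative to their size, to closing up.

Three restrictions should be kept in mind. Condition G1) excludes rates that are exponential in $t_n$, and in particular power rates when $a_n=a/n$; the affine theory of [8] covers such rates. The constant in Theorem 1 is doubly exponential in $d$. This does not affect the asymptotic results, but it limits the use of (9) as a finite-time bound. Finally, the proof of (11) uses nonexpansiveness exactly. We do not know whether Theorem 1 survives when the maps $\Phi_t$ are only uniformly Lipschitz.
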